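\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,amsfonts}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Joint density of eigenvalues with several spikes: contour
  integrals in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Under an alternative with $k$ spikes, the eigenvalue densities of
  Gaussian multivariate analysis contain a hypergeometric function of
  two matrices, one of rank $k$. For $k>1$, its reduction to a $k$-fold
  contour integral has been known under integrality conditions on the
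  Jack parameter and the dimension, which for real data exclude every
  second dimension. This note removes those conditions, and answers a
  question of Onatski. For positive spikes the integrand is a function
  of the same order with $k\times k$ arguments, and we obtain the sharp
  threshold on the numerator parameters for convergence.
\end{abstract}

\section{Introduction}

Many invariant tests of multivariate analysis are functions of the roots
of a determinantal equation in Wishart matrices. For Gaussian data,
\citet{jame64} expressed the non-null density of these roots through a
hypergeometric function ${}_pF_q^\alpha(a;b;X,Y)$ of two $r\times r$
matrices. The matrix $Y$ carries the sample roots and $X$ the departure
from the null. Real, complex and quaternion data correspond to
$\alpha=2,1,\frac12$, and other positive values of $\alpha$ arise for
$\beta$-ensembles, with $\beta=2/\alpha$.

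The defining series is of little help when $r$ is large. If $X$ has rank
one, however, \citet{dj14} showed that it equals a contour integral of a
scalar hypergeometric function. Their formula is the starting point of the
likelihood ratio asymptotics obtained by \citet{jo20} in all five of James'
cases.

For $X$ of rank $k$, a $k$-fold integral was found for ${}_0F_0$ by
\citet{onat14} and for ${}_pF_q$ by \citet{pmc15}. Both results assume
that $2/\alpha$ is an integer and, if that integer is odd, that $r-k+1$ is
even. Thus they do not cover two real spikes in even dimension. Onatski
considered it likely that the parity condition could be lifted, noted that
a different proof would be needed, and left the question open.

In this note we allow every $\alpha>0$, every dimension and every rank. We
obtain two representations.
\begin{itemize}
\item[(a)] An integral over a circle, valid for all $p\le q+1$ and for
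  spikes of either sign. In general its integrand has one extra pair of
  parameters.
\item[(b)] For positive spikes, an integral over a Hankel contour whose
  integrand is again a ${}_pF_q$. It is valid for $|p-q|\le 1$, and so in
  each of James' cases, with Abel summation when $p=q-1$.
\end{itemize}
The first follows by adapting the known proofs. The second is the main
contribution, and it answers Onatski's question for positive spikes. In
rank one, its convergence can be read off from classical asymptotics. In
higher rank we need a bound at infinity for ${}_pF_q^\alpha$ of two matrix
arguments, with arbitrary parameters and with no group integral available.
That bound, Proposition~\ref{prop:bound}, may have other uses.

Section~\ref{sec:main} states the result and proves the circle formula.
Section~\ref{sec:example} works out the likelihood ratio for comparing two
real covariance matrices. The Hankel formula is proved in
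Section~\ref{sec:hankel}.

\section{Contour integral representation for arbitrary rank}
\label{sec:main}

Fix $\alpha>0$ and integers $1\le k\le r$, and put
\[
 \theta=1/\alpha,\qquad \sigma=(k-1)\theta,\qquad d=\sigma+1,\qquad
 m=r\theta-d=\frac{r-k+1}{\alpha}-1 .
\]
Note that $m>-1$. Throughout, $X$ and $Y$ are Hermitian of order $r$. The
matrix $X$ has rank $k$, with nonzero eigenvalues $x=(x_1,\dots,x_k)$, and
$Y$ has eigenvalues $y=(y_1,\dots,y_r)$. For $s\in\mC^k$ we write
$s^\nu=\prod_i s_i^\nu$, $\tr s=\sum_i s_i$, $1/s=(1/s_i)$ and
$\|s\|=\max_i|s_i|$. All powers take principal values.

For a partition $\kappa$ with at most $k$ parts, set
\[
 (\nu)_\kappa=\prod_{i=1}^k\bigl(\nu-(i-1)\theta\bigr)_{\kappa_i},\qquad
 \Gamma_k(\nu;\kappa)=\prod_{i=1}^k\Gamma\bigl(\nu+\kappa_i-(i-1)\theta\bigr),
\]
and $\Gamma_k(\nu)=\Gamma_k(\nu;0)$. Let $C_\kappa$ be the Jack polynomials
of index $\alpha$, normalized by
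$\sum_{|\kappa|=n}C_\kappa(s)=(\tr s)^n$. Call $b\in\mC^q$
\emph{admissible} if no $b_l$ is a pole of $\Gamma_k$. For $a\in\mC^p$ and
admissible $b$,
\begin{equation}\label{eq:def}
 {}_pF_q^\alpha(a;b;X,Y)=\sum_\kappa\rho_\kappa(a,b)
   \frac{C_\kappa(X)C_\kappa(Y)}{|\kappa|!\,C_\kappa(I_r)},\qquad
 \rho_\kappa(a,b)=\frac{\prod_l(a_l)_\kappa}{\prod_l(b_l)_\kappa}.
\end{equation}
Since $X$ has rank $k$, the sum is over partitions with at most $k$ parts.
It converges for all $X,Y$ if $p\le q$, and for $\|x\|\|y\|<1$ if $p=q+1$,
locally uniformly in all variables; see for example
\citet[Sec.~6]{br23}. We write ${}_pF_q^\alpha(a;b;x,s)$ for the same
function in dimension $k$, with diagonal arguments $x$ and $s$. We also
need
\[
 c_{r,k}=\frac{\Gamma(\theta)^k\,\Gamma_k(r\theta)}{\Gamma_k(k\theta)},\qquad
 \rho'_\nu=\prod_{l=1}^p\frac{\Gamma_k(a_l)}{\Gamma_k(a_l-\nu)}
           \prod_{l=1}^q\frac{\Gamma_k(b_l-\nu)}{\Gamma_k(b_l)},
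\]
where for an integer $\nu\ge0$ each ratio in the first product is read as
a polynomial in $a_l$, and
\[
 \Delta_y(s)=\prod_{i=1}^k\prod_{j=1}^r(s_i-y_j)^{-\theta}.
\]

Two kinds of contour $\cK$ will occur, both oriented counterclockwise. One
is a circle $|s|=R$, starting and ending at $-R$. To describe the other,
let
\[
 \Omega=\Omega(M,H,\tau)=\{s\in\mC:\ \Re s<M,\ |\Im s|<H+\tau(M-\Re s)\},
\]
with $M,H>0$ and $\tau\ge0$. For $\tau=0$ this is a half-strip. A
\emph{Hankel contour in $\Omega$} is the boundary of an open convex set $V$
that contains $(-\infty,0]$ and all the $y_j$, and whose closure lies in
$\Omega$. Along such a contour $\Im s$ is nondecreasing. In both cases
$\int_\cK$ denotes integration over points $s_1,\dots,s_k$ that lie
\emph{in this order} on $\cK$, and
\[
 \dd\mu(s)=\frac1{(2\pi\ii)^k}\prod_{i<j}
   \Bigl(\frac{s_j-s_i}{\ii}\Bigr)^{2\theta}\,\dd s_1\cdots\dd s_k .
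\]

Here is our main result.

\begin{proposition}\label{prop:main}
Let $\alpha>0$, $1\le k\le r$ and $p\le q+1$, and let $b$ be admissible.
If $p=q+1$, assume that $\|x\|\|y\|<1$.

(i) Let $N$ be an integer with $0\le N<m+1$ and $b-N$ admissible. Let
$\cK$ be a circle of radius $R>\|y\|$, with $R\|x\|<1$ if $p=q+1$. Then
\begin{multline}\label{eq:circle}
 \rho'_N\,x^N\,{}_pF_q^\alpha(a;b;X,Y)
 =\frac{c_{r,k}\,\Gamma_k(d)}{\Gamma_k(r\theta-N)}\\
 \times\int_\cK s^{m-N}\,{}_{p+1}F_{q+1}^\alpha(a-N,d;\,b-N,r\theta-N;\,x,s)\,
 \Delta_y(s)\,\dd\mu(s).
\end{multline}

(ii) Let $p=q$ or $p=q+1$. Suppose that all $x_i>0$, that $b-m$ is
admissible, and that
\begin{equation}\label{eq:threshold}
 \Re a_l>(k-1)/\alpha,\qquad l=1,\dots,p.
\end{equation}
Let $\cK$ be a Hankel contour in $\Omega(M,H,\tau)$, with $M\|x\|<1$ if
$p=q+1$. Then, whether or not $m$ is an integer,
\begin{equation}\label{eq:hankel}
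 \rho'_m\,x^m\,{}_pF_q^\alpha(a;b;X,Y)
 =c_{r,k}\int_\cK{}_pF_q^\alpha(a-m;b-m;x,s)\,\Delta_y(s)\,\dd\mu(s),
\end{equation}
and the integral converges absolutely. When $p=q+1$, the function under the
integral sign continues analytically to $\Omega^k$, and this continuation
is meant.

(iii) Let $p=q-1$ and $\tau=0$, the other assumptions being those of (ii).
Then \eqref{eq:hankel} holds in the sense of Abel: with the factor
$e^{\delta\tr s}$, $\delta>0$, inserted, the integral converges absolutely,
and the right side tends to the left side as $\delta\downarrow0$.
\end{proposition}

In James' cases the numerator parameters have the form $n/\alpha$ with
$n\ge r$, so that \eqref{eq:threshold} always holds. Negative spikes are
handled in (ii) and (iii) by changing the signs of $X$ and $Y$. For spikes
of mixed sign, or for $p\le q-2$, we have only part (i). The remarks in
Section~\ref{sec:example} explain the role of the hypotheses.

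Several cases of the proposition have appeared before. For $k=1$, part (i)
contains parts (i) and (ii) of \citet[Prop.~1]{dj14}, and \eqref{eq:hankel}
with $k=1$, $\alpha=2$ is their part (iii). The rank one ${}_0F_0$ formula
goes back to \citet{mo12}, \citet{wang12}, \citet{omh13} and
\citet{forr13}. If $m$ is an integer, we may take $N=m$ in
\eqref{eq:circle}, and the extra parameters cancel. When $2/\alpha$ is also
an integer, this is the formula of \citet[Lemma~1]{onat14} and
\citet[Lemma~1]{pmc15}. A related contour recursion for ${}_0F_0$,
corresponding to $k=r-1$, is given by \citet{be09}.

\medskip
\textbf{Proof.} We prove (i) now, by the orthogonality method of
\citet{onat14}, and leave (ii) and (iii) to Section~\ref{sec:hankel}. Put
$B=\Gamma_k(k\theta)/\Gamma(\theta)^k$, so that
$c_{r,k}=\Gamma_k(r\theta)/B$. We use three facts from
\citet[Sec.~VI.10]{macd95}, written in the present normalization. The
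Cauchy identity gives, uniformly for $\min_i|s_i|\ge R>\|y\|$,
\begin{equation}\label{eq:cauchy}
 \Delta_y(s)=s^{-r\theta}\sum_\kappa(r\theta)_\kappa
 \frac{C_\kappa(1/s)\,C_\kappa(Y)}{|\kappa|!\,C_\kappa(I_r)} .
\end{equation}
Next, if $\lambda=\kappa+(N,\dots,N)$, then
\begin{equation}\label{eq:shift}
 s^N C_\kappa(s)/C_\kappa(I_k)=C_\lambda(s)/C_\lambda(I_k).
\end{equation}
Finally, for $s_j=Re^{\ii\varphi_j}$ with
$-\pi<\varphi_1<\dots<\varphi_k<\pi$, we have
\[
 s^{-d}\dd\mu(s)=(2\pi)^{-k}\prod_{i<j}
 |e^{\ii\varphi_i}-e^{\ii\varphi_j}|^{2\theta}\,\dd\varphi,
\]
and orthogonality on the torus reads
\begin{equation}\label{eq:orth}
 \int_\cK C_\lambda(s)\,C_{\lambda'}(1/s)\,s^{-d}\,\dd\mu(s)
 =\delta_{\lambda\lambda'}\,\frac{B\,|\lambda|!\,C_\lambda(I_k)}{\Gamma_k(d;\lambda)} .
\end{equation}

Expand the integrand of \eqref{eq:circle} by \eqref{eq:def} and
\eqref{eq:cauchy}. Both series converge uniformly. As $m-r\theta=-d$,
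equations \eqref{eq:shift} and \eqref{eq:orth} show that the term $\kappa$
of \eqref{eq:cauchy} pairs only with the term
$\lambda=\kappa+(N,\dots,N)$ of the hypergeometric series. The integral is
therefore
\[
 \frac{B\,x^N}{\Gamma_k(d)}\sum_\kappa\rho_\lambda(a-N,b-N)\,
 \frac{(r\theta)_\kappa}{(r\theta-N)_\lambda}\,
 \frac{C_\kappa(x)C_\kappa(Y)}{|\kappa|!\,C_\kappa(I_r)} .
\]
Now $(\nu-N)_\lambda=(\nu)_\kappa\Gamma_k(\nu)/\Gamma_k(\nu-N)$ and
$C_\kappa(x)=C_\kappa(X)$, and \eqref{eq:circle} follows.

\section{Example}
\label{sec:example}

Let $A_1\sim W_r(n_1,\Sigma_1)$ and $A_2\sim W_r(n_2,\Sigma_2)$ be
independent real Wishart matrices, with $n_1,n_2\ge r$ and $n=n_1+n_2$. We
test $\Sigma_1=\Sigma_2$ against the alternative that
$\Sigma_1\Sigma_2^{-1}$ has $k$ eigenvalues $1+h_i>1$, the others being
equal to one. Let $y_1,\dots,y_r\in(0,1)$ be the eigenvalues of
$A_1(A_1+A_2)^{-1}$, and put $x_i=h_i/(1+h_i)$. By \citet[eq.~(65)]{jame64},
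in the form given by \citet[Sec.~3]{dj14}, the ratio of the non-null to the
null density of $y$ is
\[
 L(x;y)=\prod_{i=1}^k(1-x_i)^{n_1/2}\;{}_1F_0^2(\tfrac n2;X,Y).
\]

Here $m=(r-k-1)/2$. Whatever the parity of $r-k$, formula
\eqref{eq:hankel} gives
\begin{equation}\label{eq:LR}
 L(x;y)=L_0\int_\cK{}_1F_0^2(\tfrac n2-m;x,s)
        \prod_{i,j}(s_i-y_j)^{-1/2}\,\dd\mu(s),
\end{equation}
where
\[
 L_0=c_{r,k}\,\frac{\Gamma_k(n/2-m)}{\Gamma_k(n/2)}
     \prod_{i=1}^k\frac{(1-x_i)^{n_1/2}}{x_i^m}.
\]
The data enter only through the linear statistics $\sum_j\log(s_i-y_j)$.
For $k=1$ we recover the likelihood ratio of \citet{dj14}.

If all the $x_i$ equal $x_0$, the integrand is elementary, because
${}_1F_0^\alpha(\nu;x,s)=\prod_i(1-x_0s_i)^{-\nu}$. Put
$g(\zeta)=(1-x_0\zeta)^{m-n/2}\prod_j(\zeta-y_j)^{-1/2}$. For $\alpha=2$
the weight in $\dd\mu$ is a Vandermonde determinant, so the ordered
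integral can be evaluated by the formula of \citet{debr55}. For even $k$,
\[
 L(x;y)=\frac{L_0\,\ii^{-k(k-1)/2}}{(2\pi\ii)^k}\,
 \Pf\Bigl[\iint(\zeta_1^{i-1}\zeta_2^{j-1}-\zeta_1^{j-1}\zeta_2^{i-1})
 g(\zeta_1)g(\zeta_2)\,\dd\zeta_1\dd\zeta_2\Bigr]_{i,j=1}^k,
\]
where $\zeta_1$ precedes $\zeta_2$ on $\cK$. For odd $k$ the matrix is
bordered by the single integrals of $\zeta^{i-1}g(\zeta)$. Thus any number
of equal real spikes requires only double integrals.

\medskip
\textit{Remark 1.} \ The threshold \eqref{eq:threshold} cannot be lowered,
for any $\alpha$, $k$ or $r$. Take ${}_1F_0^\alpha(a)$ with equal spikes,
and let one $s_i$ tend to infinity with the others fixed. The integrand of
\eqref{eq:hankel}, weight included, has exact order
$|s_i|^{m-\Re a-r\theta+2\sigma}=|s_i|^{\sigma-\Re a-1}$. This is
integrable only if $\Re a>\sigma$.

\textit{Remark 2.} \ A lower bound on $p-q$ is needed already in rank one.
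If $p\le q-2$, a nonterminating scalar ${}_pF_q$ oscillates along the
negative axis with an amplitude that grows faster than any power
\citep[Sec.~16.11]{nist10}, and the integral in \eqref{eq:hankel} in
general diverges. The odd-dimensional formula of \citet{dj14} should be
read with this proviso.

\textit{Remark 3.} \ By dominated convergence, the Abel limit in (iii) can
be dropped whenever \eqref{eq:hankel} converges absolutely. This is so for
${}_0F_1$ if $b\ge r\theta-\frac12$ and $m>\sigma$. Indeed,
${}_0F_1^\alpha(b-m;x,s)$ is then a Bessel function of type $B$ in
$(\sqrt{2x_i})$ and $(\sqrt{2s_i})$, with nonnegative multiplicities
\citep[Sec.~4]{roes07}, and so is bounded on half-strips
\citep[Cor.~3.2]{deje93}. For the real noncentral Wishart distribution with
at least $r$ degrees of freedom, the condition is just $r>2k$.

\section{Hankel contours, arbitrary $m$}
\label{sec:hankel}

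We turn to parts (ii) and (iii) of Proposition~\ref{prop:main}. Fix $x$
with positive entries, and fix $\Omega$ and $\cK$ as in the statement. The
function
\[
 K(a,b;s)={}_pF_q^\alpha(a;b;x,s)\Big/\prod_l\Gamma_k(b_l)
\]
is entire in $(a,b)$ for $s$ near zero. The identity to be proved becomes
\begin{equation}\label{eq:goal}
 \int_\cK K(a-m,b-m;s)\Delta_y(s)\,\dd\mu(s)
 =\frac{x^m}{c_{r,k}}\prod_l\frac{\Gamma_k(a_l)}{\Gamma_k(a_l-m)}\cdot
  \frac{{}_pF_q^\alpha(a;b;X,Y)}{\prod_l\Gamma_k(b_l)} .
\end{equation}

We first prove \eqref{eq:goal} for parameters that are large and widely
spaced. Following \citet{herz55}, we do so by building ${}_pF_q$ from
${}_0F_0$ with Laplace transforms and their inverses. An inductive step
then lowers the parameters one at a time, while controlling the size of $K$
at infinity. This justifies analytic continuation in $(a,b)$, which is also
the last step of the rank one argument of \citet{dj14}.

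We write $\br\zeta=1+|\zeta|$. The letters $C,c,c'$ denote positive
constants that may change from line to line, and $\asymp$ means that the
ratio of two quantities lies between such constants.

The function $E(u,s)={}_0F_0^\alpha(u,s)$, $u,s\in\mC^k$, is the
symmetrized Dunkl kernel of type $A$ \citep{bf98,br23}. It is entire, and
adding $\zeta$ to every $s_i$ multiplies it by $e^{\zeta\tr u}$. With
maxima taken over permutations $\pi$, it satisfies
\begin{align}
 |E(u,s)|&\le E(u,\Re s)\le\exp\Bigl(\max_\pi\sum_iu_{\pi(i)}\Re s_i\Bigr),
   &&u\in\mR^k,\label{eq:Ereal}\\
 |E(u,s)|&\le\sqrt{k!}\,\exp\Bigl(\max_\pi\Re\sum_iu_{\pi(i)}s_i\Bigr),
   &&u\in\mC^k;\label{eq:Ecomplex}
\end{align}
see \citet{roes99} and \citet[Cor.~3.2]{deje93} respectively. Let
$\dd\omega(t)=\prod_{i<j}|t_i-t_j|^{2\theta}\dd t$ and $A=k!B$. By
\citet[Thm.~3.5]{br23}, for $\Re\nu>\sigma$ and $\Re z_i>0$,
\begin{equation}\label{eq:laplace}
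 \frac1A\int_{\mR_+^k}E(-t,z)\,C_\kappa(t)\,t^{\nu-d}\,\dd\omega(t)
 =\Gamma_k(\nu;\kappa)\,C_\kappa(1/z)\,z^{-\nu}.
\end{equation}
Take $z_i=c+\ii\xi_i$ with $c>0$. Then \eqref{eq:laplace} computes the
Dunkl transform of $e^{-c\tr t}C_\kappa(t)t^{\nu-d}1_{\mR^k_+}(t)$. If
$\Re\nu>2\sigma+1$, this function is continuous, and both it and its
transform are $\omega$-integrable. The inversion theorem
\citep[Thm.~4.20]{deje93}, whose normalizing constant is Mehta's integral
$(2\pi)^{k/2}A$, therefore gives
\begin{equation}\label{eq:inverse}
 \frac1{(2\pi)^kA}\int_{\mR^k}E(t,z)\,C_\kappa(1/z)\,z^{-\nu}\,\dd\omega(\xi)
 =\frac{C_\kappa(t)\,t^{\nu-d}}{\Gamma_k(\nu;\kappa)},\qquad t_i>0;
\end{equation}
compare \citet{roes20}.

\subsection{Initial cases}
\label{sec:initial}

We begin with a multivariate form of Hankel's integral for $1/\Gamma$.

\begin{lemma}\label{lem:hankel}
Let all $u_i>0$, or let $\tau=0$ and all $\Re u_i>0$. Then for every
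$\nu\in\mC$,
\begin{equation}\label{eq:jackhankel}
 \int_\cK E(u,s)\,C_\kappa(1/s)\,s^{-\nu}\,\dd\mu(s)
 =\frac{B\,C_\kappa(u)\,u^{\nu-d}}{\Gamma_k(\nu;\kappa)} .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Ereal} and \eqref{eq:Ecomplex}, $E(u,s)$ decays exponentially
on $\cK^k$. Both sides are thus entire in $\nu$ and, if $\tau=0$, analytic
in $u$. So we may take $u$ positive and $\Re\nu>2\sigma+1$.

Parametrize $\cK$ by arc length as $\phi(\ell)$, $\ell\in\mR$, with
$\phi(0)=c>0$. If $\cK$ is replaced by the line $c+\ii\mR$, then
\eqref{eq:jackhankel} is \eqref{eq:inverse}, the ordering accounting for
the factor $k!$. Join the two contours by
\[
 \phi_h(\ell)=(1-h)(c+\ii\ell)+h\phi(\ell),\qquad 0\le h\le1 .
\]
These curves avoid $(-\infty,0]$, lie in $\Re s\le M$, and satisfy
$|\phi_h(\ell)|\asymp\br\ell$ uniformly in $h$. For $h<1$, $\Im\phi_h$ is
strictly increasing. On the set where $\Im s_1<\dots<\Im s_k$ and
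$s_i\notin(-\infty,0]$, the integrand is a holomorphic $k$-form, hence
closed. Apply Stokes' theorem to its pullback to
\[
 [0,h]\times\{-\Lambda<\ell_1<\dots<\ell_k<\Lambda\}.
\]
The faces $\ell_i=\ell_{i+1}$ contribute nothing, since the weight tends to
zero there. The integrand is $O(\prod_i\br{\ell_i}^{2\sigma-\Re\nu})$ by
\eqref{eq:Ereal}, so the faces at $\pm\Lambda$ contribute
$O(\Lambda^{2\sigma+1-\Re\nu})\to0$. Thus the integral does not depend on
$h<1$. Dominated convergence allows $h\uparrow1$.
\end{proof}

List the parameters alternately:
\[
\begin{array}{ll}
 a_1,b_1,a_2,\dots,b_q,a_p&\text{if }p=q+1,\\
 b_1,a_1,\dots,b_q,a_p&\text{if }p=q,\\
 b_1,a_1,\dots,a_p,b_q&\text{if }p=q-1.
\end{array}
\]
For $G\ge2d$, say that $(a,b)$ is \emph{$G$-separated} if the real parts
drop by more than $2d$ at each step of the list, and the last one exceeds
$G$. Such parameters form a nonempty open set. For them we now write $K$ as
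a mixture of the functions $E(u,\cdot)$.

Choose $c_1>\dots>c_q>0$, with $c_q>M$ if $p\ge q$ and $c_q=1$ if $p=q-1$.
If $p=q+1$, require also that $c_1<c_0:=1/\|x\|$. Start from $z=1/x$ if
$p=q+1$, and from $t=x$ otherwise, and read through the list. At an entry
$a_l$, pass from the current $z$ to a new variable $t\in\mR_+^k$ with the
kernel
\[
 A^{-1}z^{a_l}\,t^{a_l-d}E(-t,z)\,\dd\omega(t).
\]
At an entry $b_l$, pass from the current $t$ to a new variable $z$, with
$z_i=c_l+\ii\xi_i$, with the kernel
\[
 (2\pi)^{-k}A^{-1}t^{d-b_l}z^{-b_l}E(t,z)\,\dd\omega(\xi).
\]
Let $u$ be the last variable $t$ if $p\ge q$, and the reciprocal of the
last $z$ if $p=q-1$. Integrating out the intermediate variables gives a
complex measure $P(\dd u)$. If $p=q=0$, $P$ is the point mass at $x$.

These integrals converge absolutely. Indeed, by \eqref{eq:Ereal}, the
product of the kernels is dominated by a product of functions of the
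separate variables. An intermediate $z$ contributes at most
$C\prod_i|z_i|^{-2d}$. An intermediate $t$ contributes a positive power of
$\prod_it_i$ times $e^{-(c_{l-1}-c_l)\tr t}$, for some $l$. Both are
$\omega$-integrable. Hence, for $p+q>0$ and locally uniformly in $(a,b)$,
\begin{equation}\label{eq:Pbound}
 |P|(\dd u)\le
 \begin{cases}
  C\,e^{-c_q\tr t}\,t^{\Re a_p-d}\,\dd\omega(t),&p\ge q,\\[2pt]
  C\prod_i|z_i|^{-\Re b_q}\,\dd\omega(\xi),&p=q-1 .
 \end{cases}
\end{equation}
Applying \eqref{eq:laplace} and \eqref{eq:inverse} in turn, from the last
variable back to the first, we find for $\nu>-1$ that
\begin{equation}\label{eq:moments}
 \int u^\nu C_\kappa(u)\,P(\dd u)
 =x^\nu C_\kappa(x)\,
  \frac{\prod_l\Gamma_k(a_l+\nu;\kappa)}{\prod_l\Gamma_k(b_l+\nu;\kappa)} .
\end{equation}
The series for $E(u,s)$ is dominated termwise by that of
$\exp(\|s\|\sum|u_i|)$. So, for small $s$, the case $\nu=0$ yields
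\begin{equation}\label{eq:mixture}
 K(a,b;s)=\frac1{\prod_l\Gamma_k(a_l)}\int E(u,s)\,P(\dd u).
\end{equation}

We claim that, given $g\ge0$, for all large $G$,
\begin{equation}\label{eq:crude}
 \int|E(u,s)|\,|P|(\dd u)\le C\prod_i\br{s_i}^{-g},\qquad s\in\Omega^k.
\end{equation}
For $p=q=0$ this follows from \eqref{eq:Ereal}. For other $p\ge q$,
formulas \eqref{eq:Ereal}, \eqref{eq:Pbound} and \eqref{eq:laplace} bound
the left side by $C\prod_i(c_q-\Re s_i)^{-\Re a_p}$, and
$c_q-\Re s_i\asymp\br{s_i}$ on $\Omega$. For $p=q-1$ we record a slightly
stronger estimate, for later use. If $z_j=1+\ii\xi_j$ and
$s_i\in\Omega(M,H,\tau)$ with $\tau\le1/(2\|z\|)$, then
\[
 \Re\frac{s_i}{z_j}=\frac{\Re s_i+\xi_j\Im s_i}{|z_j|^2}
 \le M+H-\frac{M-\Re s_i}{2\|z\|^2}.
\]
For such $s$, therefore, \eqref{eq:Ecomplex} gives
\begin{equation}\label{eq:thin}
 |E(1/z,s)|\le C\|z\|^{2kg}\prod_i\br{s_i}^{-g}.
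\end{equation}
With $\tau=0$ and $G>2kg+2d$, this proves the claim. In all cases
\eqref{eq:mixture} extends $K$ analytically to $\Omega^k$.

Now take $g=2d$, let $(a-m,b-m)$ be $G$-separated, and let $P$ be the
measure for these shifted parameters. By \eqref{eq:crude} we may insert
\eqref{eq:mixture} in the integral below and change the order of
integration. Lemma~\ref{lem:hankel} with $\nu=r\theta$, followed by
\eqref{eq:moments} with $\nu=m$, gives
\begin{multline*}
 \int_\cK K(a-m,b-m;s)\,C_\kappa(1/s)\,s^{-r\theta}\,\dd\mu(s)\\
 =\frac{B\,x^mC_\kappa(x)}{\Gamma_k(r\theta;\kappa)}\,
  \frac{\prod_l\Gamma_k(a_l;\kappa)}
       {\prod_l\Gamma_k(a_l-m)\prod_l\Gamma_k(b_l;\kappa)} .
\end{multline*}
For small $y$ the series \eqref{eq:cauchy} converges uniformly on $\cK^k$.
Summing over $\kappa$, we obtain \eqref{eq:goal} for small $y$ and for an
open set of parameters.

\subsection{Inductive step}
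\label{sec:inductive}

Label the entries of $s$ so that $|s_1|\ge\dots\ge|s_k|$, put
$\Pi_l(s)=\br{s_1}\cdots\br{s_l}$, and for $\gamma\in\mR$ define the
symmetric weight
\begin{equation}\label{eq:weight}
 W_\gamma(s)=\prod_{i=1}^k\br{s_i}^{-\gamma+(i-1)\theta}
 =\Pi_k(s)^{\sigma-\gamma}\prod_{l=1}^{k-1}\Pi_l(s)^{-\theta}.
\end{equation}
Let $\|f\|_{\gamma,\Omega}=\sup_{\Omega^k}|f|/W_\gamma$. The aim of this
subsection is the following estimate.

\begin{proposition}\label{prop:bound}
Let $\gamma\in\mR$, and let $\mathcal A$ be a compact set of parameters
$(a,b)$ on which all $\Re a_l>\gamma$.

(i) Let $p=q$, or let $p=q+1$ and $M\|x\|<1$. Then $K$ is analytic in
$(a,b,s)$ for $s\in\Omega^k$, and $\|K(a,b;\cdot)\|_{\gamma,\Omega}$ is
bounded on $\mathcal A$.

(ii) Let $p=q-1$ and $\tau=0$. There is a vector $N$ of nonnegative
integers such that $\|K(a,b+N;\cdot)\|_{\gamma,\Omega}$ is bounded on
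$\mathcal A$.
\end{proposition}

We shall lower a denominator parameter by $1$ with a differential operator,
and a numerator parameter by $\theta$ with an integral operator. Each step
may shrink the domain a little, so for $0<\varepsilon\le1$ we set
$\Omega_\varepsilon=\Omega(M+\varepsilon,H+\varepsilon,\tau+\varepsilon)$.
Since $\br\zeta\le C(1+M-\Re\zeta)$ on $\overline\Omega$, the defining
inequalities show that
\begin{equation}\label{eq:disc}
 \zeta\in\overline\Omega,\quad|\zeta'-\zeta|\le c\,\varepsilon\br\zeta
 \quad\Longrightarrow\quad\zeta'\in\Omega_\varepsilon ,
\end{equation}
where $c$ depends only on upper bounds for $M,H,\tau$.

\medskip
\textit{Denominator parameters.} Let $\pi_{ij}$ exchange $s_i$ and $s_j$.
The Dunkl operators, and the Sekiguchi operator built from them, are
\[
 T_j=\partial_j+\theta\sum_{i\ne j}\frac{1-\pi_{ij}}{s_j-s_i},\qquad
 D_\nu=\prod_{j=1}^k\Bigl(\nu-\sigma+s_jT_j+\theta\sum_{i>j}\pi_{ij}\Bigr).
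\]
One has $D_\nu C_\kappa=\prod_i(\nu+\kappa_i-(i-1)\theta)\,C_\kappa$,
because $C_\kappa$ is a combination of nonsymmetric Jack polynomials with
this eigenvalue \citep[see][Sec.~3]{br23}. With $e_l$ the $l$th unit
vector, it follows that
\begin{equation}\label{eq:lowerb}
 K(a,b-e_l;\cdot)=D_{b_l-1}K(a,b;\cdot).
\end{equation}

\begin{lemma}\label{lem:dunkl}
Let $U,U'\subset\mC$ be open sets such that $U'$ contains the disc of
radius $c\br\zeta$ about each $\zeta\in U$, where $c\le\frac12$. Let $W$ be
$W_\gamma$ or the constant $1$. If $f$ is analytic with $|f|\le W$ on
$(U')^k$, then $s_jT_jf$ and $T_j(s_jf)$ are bounded by $CW$ on $U^k$.
\end{lemma}

\begin{proof}
The weight changes by a bounded factor when each $s_i$ moves by at most
$\br{s_i}/2$. So Cauchy's estimate bounds $s_j\partial_jf$ by $CW$. The
term $s_j(f-\pi_{ij}f)/(s_j-s_i)$ is clearly at most $CW$ in modulus if
$|s_i-s_j|\ge c\br{s_j}/4$. Otherwise, integrate the gradient of $f$ along
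the segment from $s$ to $\pi_{ij}s$, on which Cauchy's estimate gives
$|\partial_if|+|\partial_jf|\le CW(s)/\br{s_j}$. Finally,
$T_js_j=s_jT_j+1+\theta\sum_{i\ne j}\pi_{ij}$.
\end{proof}

\textit{Numerator parameters.} Let $v=(v_1,\dots,v_k)$ have the Dirichlet
distribution with all parameters $\theta$. For $w\in\mC$, define
$t=t(w,v,s)$, up to order, by the polynomial identity
\begin{equation}\label{eq:roots}
 \prod_j(\zeta-t_j)=\bigl[w+(1-w)S(\zeta)\bigr]\prod_i(\zeta-s_i),\qquad
 S(\zeta)=\sum_i\frac{v_i\zeta}{\zeta-s_i}.
\end{equation}
For $0\le w\le1$, the Gauss--Lucas argument places the $t_j$ in the convex
hull of $0,s_1,\dots,s_k$. A symmetric analytic function of $t$ is analytic
in the coefficients of \eqref{eq:roots}, and hence in $(w,s)$. For $f$
symmetric and analytic on $\Omega^k$, and $\Re\nu>\sigma$, we may thus
define another such function by
\begin{equation}\label{eq:Q}
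 Q_\nu f(s)=\frac{\Gamma(\nu+\theta)}{\Gamma(\nu-\sigma)\Gamma(k\theta)}\,
 \mE\int_0^1w^{\nu-\sigma-1}(1-w)^{k\theta-1}f\bigl(t(w,v,s)\bigr)\,\dd w .
\end{equation}
This is a version, for complex $s$, of the interlacing integral of
\citet{oo97}; a closely related operator is studied by \citet{kms03}. It
satisfies
\begin{equation}\label{eq:Qeigen}
 Q_\nu C_\kappa=\frac{(\nu)_\kappa}{(\nu+\theta)_\kappa}\,C_\kappa .
\end{equation}

To see this, first take $\nu=k\theta$ and distinct $s_i>0$, and put
$s_0=0$. The weights $(w,(1-w)v)$ are then Dirichlet with all $k+1$
parameters equal to $\theta$. By \citet{ande91}, the $t_j$ interlace
$s_0,\dots,s_k$, with density proportional to
$\prod_{i<j}|t_i-t_j|\prod_{i,j}|s_i-t_j|^{\theta-1}$. By
\citet[Sec.~6]{oo97}, the mean of $C_\kappa(t)$ under this density is
$C_\kappa(s_0,\dots,s_k)(k\theta)_\kappa/(k\theta+\theta)_\kappa$. This is
\eqref{eq:Qeigen} for $\nu=k\theta$. Since $\prod t_j=w\prod s_i$, formula
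\eqref{eq:shift} extends it to $\nu=k\theta+n$ for all integers $n\ge0$.
Both sides are rational in $\nu$ and polynomial in $s$, so
\eqref{eq:Qeigen} holds in general.

The next lemma is the key estimate.

\begin{lemma}\label{lem:Q}
Let $f$ be symmetric, and let $\Re\nu>\gamma$.

(i) If $f$ is analytic on $\Omega^k$ and $\Re\nu>\sigma$, then
$\|Q_\nu f\|_{\gamma,\Omega}\le C\|f\|_{\gamma,\Omega}$.

(ii) If $f$ is analytic on $\Omega_\varepsilon^k$, then $Q_\nu f$, as an
analytic function on $\Omega^k$, continues analytically in $\nu$ to
$\nu+\theta\notin\{0,-1,\dots\}$, and
\[
 \|Q_\nu f\|_{\gamma,\Omega}\le C\varepsilon^{-L}\|f\|_{\gamma,\Omega_\varepsilon},
 \qquad L=2|\sigma-\gamma|+2 .
\]
The constants are locally uniform in $\nu$, do not depend on
$\varepsilon$, and depend on $\Omega$ only through upper bounds for
$M,H,\tau$.
\end{lemma}

\begin{proof}
Fix $v$ and $s\in\Omega^k$, with $|s_1|\ge\dots\ge|s_k|$, and put
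\[
 \eta=\sum_i v_i/\br{s_i}\in(0,1].
\]

\textit{Location of the roots.} We show that there is a radius
$\varrho=c'\varepsilon^2\eta\le\eta/8$ such that all $t_j$ lie in
$\Omega_\varepsilon$ for complex $|w|\le2\varrho$. Let
$\zeta\notin\Omega_\varepsilon$. Let $\zeta_*$ be the nearest point to
$\zeta$ in the closure of the convex set $\Omega_{\varepsilon/2}$, and put
$\chi=(\zeta-\zeta_*)/|\zeta-\zeta_*|$. By \eqref{eq:disc} for
$\Omega_{\varepsilon/2}$, we have
$|\zeta-\zeta_*|\ge c\varepsilon\br{\zeta_*}$, and hence
$|\zeta-\zeta_*|\ge c\varepsilon\br\zeta$. By \eqref{eq:disc} for $\Omega$
and the supporting line at $\zeta_*$, we have
$\Re\,\bar\chi(\zeta_*-\zeta')\ge c\varepsilon\br{\zeta'}$ for
$\zeta'\in\Omega$. Adding the two,
\[
 \Re\,\bar\chi(\zeta-\zeta')\ge c\varepsilon(\br\zeta+\br{\zeta'}),
 \qquad\zeta'\in\Omega .
\]
The choice $\zeta'=0$ gives $|\zeta|\ge c\varepsilon\br\zeta$. The choice
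$\zeta'=s_i$ gives
$\Re[\chi/(\zeta-s_i)]\ge c\varepsilon/(\br\zeta\br{s_i})$. Thus
$|S(\zeta)|\ge c\varepsilon^2\eta$. For small $c'$, the right side of
\eqref{eq:roots} therefore does not vanish at $\zeta$.

\textit{Size of the roots.} We compare $w$ with a real number $w_0$, in
either of two situations:
\begin{itemize}
\item[(A)] $w=w_0\in[\eta/4,1)$;
\item[(B)] $w\in[0,\eta/4]$ or $|w|\le2\varrho$, while $w_0$ is any point
  of $[\eta/4,\eta/2]$.
\end{itemize}
For real $\zeta\ge M+2$ and $\zeta'\in\Omega_1$, we have
$|\zeta-\zeta'|\asymp\Re(\zeta-\zeta')\asymp\zeta+\br{\zeta'}$, with
constants independent of $\varepsilon$. Hence
\[
 |S(\zeta)|\asymp\Re S(\zeta)\asymp
 S_*(\zeta):=\sum_i\frac{v_i\zeta}{\zeta+\br{s_i}}\ge\frac\eta2 .
\]
After decreasing $c'$ if necessary, we conclude that
\[
 |w+(1-w)S(\zeta)|\asymp w_0+(1-w_0)S_*(\zeta)
\]
in both situations; in (B), each side is comparable to $S_*(\zeta)$. Put
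$w_i=(1-w_0)v_i$ for $i\ge1$. Then \eqref{eq:roots} becomes
\begin{equation}\label{eq:compare}
 \prod_j(\zeta+\br{t_j})\asymp
 w_0\prod_j(\zeta+\br{s_j})+\sum_{i=1}^kw_i\,\zeta\prod_{j\ne i}(\zeta+\br{s_j}).
\end{equation}
At $\zeta=M+2$ this gives $\Pi_k(t)\asymp w_0\Pi_k(s)$, because
$\eta\le4w_0$. Next, order the $t_j$ by decreasing modulus and take
$\zeta=(M+2)\br{t_l}$. The left side of \eqref{eq:compare} is at most
$C\zeta^{k-l}\Pi_l(t)$. The right side is at least
$R_l\,\zeta^{k-l}\Pi_l(s)$, where
\[
 R_l=w_0+w_{l+1}+\dots+w_k .
\]
So $\Pi_l(t)\ge cR_l\Pi_l(s)$, and \eqref{eq:weight} yields
\begin{equation}\label{eq:Wt}
 W_\gamma(t)\le C\,W_\gamma(s)\,w_0^{\sigma-\gamma}\prod_{l=1}^{k-1}R_l^{-\theta}.
\end{equation}

\textit{Integration.} On $[\eta/4,1)$ we bound the integrand of
\eqref{eq:Q} by \eqref{eq:Wt} in situation (A). In case (i), the integral
over $[0,\eta/4]$ is at most $C\eta^{\Re\nu-\sigma}\sup|f(t)|$, the
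supremum being over that interval.

In case (ii), expand $(1-w)^{k\theta-1}f(t)=\sum_nf_nw^n$. Then
$|f_n|\le C(2\varrho)^{-n}\sup|f(t)|$, where the supremum is now over all
$w$ in (B). The interval $[0,\varrho]$, together with the factor
$1/\Gamma(\nu-\sigma)$, contributes
\[
 \frac1{\Gamma(\nu-\sigma)}\sum_{n\ge0}
 \frac{f_n\,\varrho^{\nu-\sigma+n}}{\nu-\sigma+n}.
\]
This is entire in $\nu$ and provides the continuation. The continuation is
analytic in $s$, since $\varrho$ may be replaced by any smaller radius, and
one radius serves for all $v$ and all $s$ in a compact set. The displayed
sum is at most $C\varrho^{\Re\nu-\sigma}\sup|f(t)|$. Adding the integral
over $[\varrho,\eta/4]$, and using $\Re\nu-\sigma>-|\sigma-\gamma|$, we see
that $[0,\eta/4]$ contributes at most
$C\varepsilon^{-L}\eta^{\Re\nu-\sigma}\sup|f(t)|$.

In either case, bound the supremum by \eqref{eq:Wt} in situation (B), and
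average over $w_0\in[\eta/4,\eta/2]$. It follows that
$|Q_\nu f(s)|/W_\gamma(s)$ is at most $C\|f\|_{\gamma,\Omega}$ in case (i),
or $C\varepsilon^{-L}\|f\|_{\gamma,\Omega_\varepsilon}$ in case (ii), times
\[
 \mE\int_0^1w_0^{\Re\nu-\gamma-1}(1-w_0)^{k\theta-1}
 \prod_{l=1}^{k-1}R_l^{-\theta}\,\dd w_0 .
\]
Up to a constant, this is the mean of $\prod R_l^{-\theta}$ when
$(w_0,\dots,w_k)$ is Dirichlet with parameters
$(\Re\nu-\gamma,\theta,\dots,\theta)$. Under that law $R_0=1$, and the
ratios $R_l/R_{l-1}$ are independent beta variables with parameters
$\Re\nu-\gamma+(k-l)\theta$ and $\theta$. Moreover
\[
 \prod_{l=1}^{k-1}R_l^{-\theta}=\prod_{l=1}^{k-1}(R_l/R_{l-1})^{-(k-l)\theta}.
\]
The mean is finite because $\Re\nu>\gamma$.
\end{proof}

For small $s$, the roots $t$ used in \eqref{eq:Q} and in its continuation
are $O(\|s\|)$. So $Q_\nu$ acts termwise on the series for $K$, and
\eqref{eq:Qeigen} gives
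\begin{equation}\label{eq:lowera}
 K(a,b;\cdot)=Q_{a_l}K(a+\theta e_l,b;\cdot),\qquad
 a_l+\theta\notin\{0,-1,\dots\}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Let $Z=\{-i\theta-j:\ i\ge1,\ j\ge0\text{ integers}\}$, a closed discrete
set. Enlarge $\mathcal A$ slightly. Given $G$, we can work backwards
through the list of parameters and choose vectors $n,N$ of nonnegative
integers such that $(a+n\theta,b+N)$ is $G$-separated throughout
$\mathcal A$. It suffices to prove the bounds locally uniformly at points
where no $a_l$ lies in $Z$. Indeed, Cauchy's formula in $a$, over small
circles avoiding $Z$, then supplies both the continuation in $s$ and the
bound at the remaining points. By \eqref{eq:lowera},
\[
 K(a,b+N;\cdot)=\mathcal Q\,K(a+n\theta,b+N;\cdot),\qquad
 \mathcal Q=\prod_{l=1}^p\prod_{j=0}^{n_l-1}Q_{a_l+j\theta}.
\]

(i) Start on a slightly larger domain $\Omega_\varepsilon$, with
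$(M+\varepsilon)\|x\|<1$ if $p=q+1$, and choose $G$ so that
\eqref{eq:crude} holds there with $g=|\gamma|$. Since
$\prod\br{s_i}^{-|\gamma|}\le W_\gamma(s)$, the norm
$\|K(a+n\theta,b+N;\cdot)\|_{\gamma,\Omega_\varepsilon}$ is bounded. Apply
Lemma~\ref{lem:Q}(ii) to each factor of $\mathcal Q$. Then remove $N$ by
\eqref{eq:lowerb} and Lemma~\ref{lem:dunkl}. The margin $\varepsilon$ is
shared among these finitely many steps, each of which preserves analyticity
in the parameters.

(ii) Here no fixed sector is available, and we apply $\mathcal Q$ under the
integral sign in \eqref{eq:mixture}. This is legitimate because the entire
functions $E(1/z,\cdot)$ are locally bounded uniformly in $z$, and $Q_\nu$
is continuous for locally uniform convergence of symmetric entire
functions.

The number of factors $Q_\nu$ of $\mathcal Q$ with $\Re\nu<\sigma+1$ is at
most some $n_0\ge1$ that depends only on $p,k,\theta,\gamma$, and not on
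$n$. Given $z$, put $\varepsilon=1/(2n_0\|z\|)$. By \eqref{eq:thin},
\[
 \|E(1/z,\cdot)\|_{\gamma,\Omega_{n_0\varepsilon}}\le C\|z\|^{2k|\gamma|}.
\]
Use Lemma~\ref{lem:Q}(ii) for the factors with $\Re\nu<\sigma+1$, and
Lemma~\ref{lem:Q}(i) for all the others. This gives
\[
 \|\mathcal QE(1/z,\cdot)\|_{\gamma,\Omega}\le C\|z\|^{2k|\gamma|+n_0L},
\]
with $C$ independent of $z$. The exponent does not involve $G$, $n$ or
$N$. We may therefore take $G>2k|\gamma|+n_0L+2d$ at the outset, and then
the right side is $|P|$-integrable by \eqref{eq:Pbound}.
\end{proof}

\subsection{Completion of the proof}

Let $(a,b)$ range over a compact subset of the connected open set
\[
 \mathcal P=\{(a,b)\in\mC^{p+q}:\ \Re a_l>\sigma\text{ for all }l\},
\]
and choose $\gamma$ with $\sigma<\gamma+m<\Re a_l$ for all $l$. We also
allow $y$ to range over a compact subset of $V^r$, where $V$ is the convex
set bounded by $\cK$. For $s\in\cK^k$, labelled by decreasing modulus,
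\begin{equation}\label{eq:integrable}
 W_\gamma(s)\,|\Delta_y(s)|\prod_{i<j}|s_i-s_j|^{2\theta}
 \le C\prod_{i=1}^k\br{s_i}^{-1-(\gamma+m)+(k-i)\theta}.
\end{equation}
Every exponent on the right is less than $-1$, so this is integrable.

Suppose that $p=q$ or $p=q+1$. By Proposition~\ref{prop:bound}(i), applied
to $(a-m,b-m)$, and by \eqref{eq:integrable}, the left side of
\eqref{eq:goal} converges absolutely and is analytic on
$\mathcal P\times V^r$. The right side is analytic there too, subject to
$\|x\|\|y\|<1$ if $p=q+1$. By Section~\ref{sec:initial}, they agree for
small $y$ and an open set of parameters, and so they agree throughout. This
proves Proposition~\ref{prop:main}(ii).

\bigskip

Now let $p=q-1$ and $\tau=0$. By \eqref{eq:lowerb},
\[
 K(a-m,b-m;\cdot)=\mathcal Df,\qquad f=K(a-m,b-m+N;\cdot),
\]
where $\mathcal D$ is a product of operators $D_\nu$. By
Proposition~\ref{prop:bound}(ii), we can choose $N$ so that
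$|f|\le CW_\gamma$ on a half-strip larger than $\Omega$. Cauchy's estimates
then show that all derivatives and divided differences of $f$ grow at most
polynomially on $\cK^k$. In particular,
\[
 J_\delta=\int_\cK(\mathcal Df)(s)\,e^{\delta\tr s}\Delta_y(s)\,\dd\mu(s)
\]
converges absolutely for $\delta>0$.

We next move $\mathcal D$ to the other factors. Extend $\dd\mu$
symmetrically to $\cK^k$. On $\cK^k$, as on $\mR^k$, the operator $T_j$ is
skew-symmetric:
\[
 \int_{\cK^k}\bigl[(T_jf_1)f_2+f_1(T_jf_2)\bigr]\dd\mu=0,
\]
provided that $f_1$ grows polynomially and $f_2$ decays exponentially,
along with their derivatives and divided differences. Indeed, the weight is
absolutely continuous in $s_j$, with logarithmic derivative
$\sum_{i\ne j}2\theta/(s_j-s_i)$. Integration by parts thus cancels every
term except
$-\theta[(\pi_{ij}f_1)f_2+f_1(\pi_{ij}f_2)]/(s_j-s_i)$, and this integrates
to zero by antisymmetry. Consequently
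\[
 J_\delta=\int_\cK f(s)\,h_\delta(s)\,\Delta_y(s)\,\dd\mu(s),
\]
where $h_\delta$ is the symmetrization of
$\Delta_y^{-1}\mathcal D^*(\Delta_ye^{\delta\tr s})$. Here the transpose
$\mathcal D^*$ is a polynomial in the operators $T_js_j$ and $\pi_{ij}$,
with coefficients polynomial in $b$. Since $\Delta_y$ is symmetric,
\[
 \Delta_y^{-1}\,T_js_j\,\Delta_y=T_js_j-\theta\sum_{l=1}^r\frac{s_j}{s_j-y_l}.
\]

Let $U$ be the union of the discs of radius $c\br\zeta$ about the points
$\zeta\in\cK$. For small $c$, the functions $s_j/(s_j-y_l)$ and
$e^{\delta\tr s}$ are analytic and bounded on $U^k$, uniformly in
$0\le\delta\le1$. Repeated use of Lemma~\ref{lem:dunkl} with $W=1$, and
with decreasing $c$, shows that $h_\delta$ is uniformly bounded on $\cK^k$.
Also $h_\delta\to h_0$ pointwise. By \eqref{eq:integrable} and dominated
convergence,
\[
 \lim_{\delta\downarrow0}J_\delta=\int_\cK f(s)\,h_0(s)\,\Delta_y(s)\,\dd\mu(s).
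\]
Thus the Abel limit exists, and is analytic on $\mathcal P\times V^r$. For
the parameters of Section~\ref{sec:initial} and small $y$, the undamped
integral converges absolutely, so the limit equals the right side of
\eqref{eq:goal}. Analytic continuation now proves
Proposition~\ref{prop:main}(iii). \qed

\end{document}
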